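# A Tight Square-Root Hardness Threshold for Scheduling with Multiple Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive scheduling of independent jobs, each with one given processing time and one given demand for each of $d$ resources. Garey and Graham showed in 1975 that list scheduling approximates the makespan within $d+1$. With equal processing times the problem is vector packing, for which the Round and Approx method of Bansal, Caprara and Sviridenko has asymptotic guarantee arbitrarily close to $\ln d+1$ for fixed $d$.

Our main result is that, with arbitrary processing times, the makespan is NP-hard to approximate within $c\sqrt d$ for every sufficiently large fixed $d$, where $c>0$ is an absolute constant. The previously published lower bound was $\Omega(\log d)$. The reduction uses demands written in binary. For polynomially bounded numbers it gives $\Omega(d^{1/4})$.

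The exponent $1/2$ is optimal, as we show by a deterministic $O(\sqrt d)$-approximation algorithm that runs in polynomial time for fixed $d$. More generally, unless P = NP, the best polynomial-time guarantee with $d$ resources and $m$ machines is $\Theta(\sqrt{\min\{d,m\}})$, both for the makespan and for the total weighted completion time.

## 1 Introduction

The standard motivation for $d$-Dim Vector Packing is a set of jobs that compete for $d$ resources, such as processors, memory and bandwidth. That model ignores how long the jobs take. Adding durations gives one of the oldest problems in scheduling theory, which we call *$d$-Dim Scheduling*. Each job holds a given amount of every resource for a given time, without interruption. No resource may be overused, and the goal is to finish as early as possible.

Bansal, Caprara and Sviridenko [4] reduced the guarantee for Vector Packing from $d$ to about $\ln d+1$ with their *Round and Approx* (R&A) method. It samples configurations from a *Linear Programming* (LP) relaxation and passes the leftover items to a "subset-oblivious" algorithm. They asked how far this method reaches beyond bin packing.

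$d$-Dim Scheduling is the first candidate. It has a configuration LP that is solvable for fixed $d$, and a simple $O(d)$-approximation that depends only on total loads. One might therefore expect a logarithmic guarantee. We prove that the correct order is $\sqrt d$.

### Literature review

Garey and Graham [10] proved that list scheduling has guarantee $d+1$ when machines are unlimited, and at most $d+2-(2d+1)/m$ on $m\ge 2$ machines. For one resource and $m$ machines, this was improved to $2+\varepsilon$ by Niemeier and Wiese [17] and to $3/2+\varepsilon$ by Jansen and Rau [15]. Recently, Azar, Das and Sun [3] obtained asymptotic guarantee $1+O(\varepsilon)$ when all demands are $O(\varepsilon^2/\log(d/\varepsilon))$. For general demands we know of no published guarantee that is $o(d)$.

For equal processing times and fixed $d$, logarithmic guarantees are given in [6, 4, 16]. Sandeep [19] proved an $\Omega(\log d)$ lower bound unless P = NP, and we know of no stronger published bound for arbitrary processing times.

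When $d$ is part of the input, Vector Packing is already hard within $d^{1-\varepsilon}$ by a reduction from graph coloring; see [6, 19]. That reduction says nothing about fixed $d$, where running time $n^{f(d)}$ is allowed. Das and Sun [7] prove lower bounds in the presence of precedence constraints, which we do not use.

### Contribution and outline

Our main result (Theorem 4) is that $d$-Dim Scheduling is NP-hard to approximate within $c\sqrt d$ for every sufficiently large fixed $d$. This remains true if any constant multiple of the longest processing time is allowed as an additive error.

The instances have $\Theta(d)$ levels of jobs of rapidly decreasing length. In a yes-instance, one job of every level runs at all times. In a no-instance, only $O(\sqrt d)$ jobs run together on average. Three ideas are involved.

First, a job is an assignment to a large set of variables, with a few private *holes*, in the spirit of number-on-the-forehead protocols [5]. The holes let us list the jobs without knowing a solution of the underlying hard problem. Yet two jobs from nearby levels fill each other's holes, so running them together commits the schedule to a complete assignment.

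Second, a short job tests the commitments made at the earlier levels, with an independent random test for each level. We arrange the variables in trees so that all these tests become comparisons of prefixes. This costs only six resources per level, which is what yields the exponent $1/2$.

Third, the commitments that pass these tests behave like a critical branching process, and a supermartingale shows that the process dies out. Such processes underlie the lower bounds for Group Steiner Tree [13, 14]. There, every level forces a choice. Here, a schedule may leave any level idle at any time, and the analysis has to cover all such strategies.

Sections 3 and 4 give a general reduction from what we call test systems. Section 5 constructs hard test systems, and Section 6 derives the lower bound. Section 7 shows that the bound is tight (Theorem 5), by sampling from a strengthened configuration LP. Section 8 treats the total weighted completion time.

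## 2 Preliminaries

We write $[k]:=\{1,\dots,k\}$. An instance has $n$ jobs. Job $j$ has a processing time, or *length*, $p_j>0$ and a demand $v_j\in[0,1]^d$. All numbers are rational and written in binary.

A *schedule* gives each job a start time $t_j\ge0$, and the job runs during $[t_j,t_j+p_j)$. At all times, the demands of the running jobs must sum to at most $1$ in each coordinate. If there are $m$ machines, at most $m$ jobs may run together; we allow $m=\infty$. We let $\mathrm{opt}$ be the minimum makespan and $p_{\max}:=\max_j p_j$.

A schedule is *aligned* if every job starts at a multiple of its length.

**Lemma 1** *Let $p'_j\le\lambda p_j$ for all $j$. Any schedule can be turned into an aligned schedule for the lengths $p'_j$ in which each completion time grows by a factor of at most $2\lambda$.*

**Proof** Stretch time by $2\lambda$. The interval of job $j$ now has length at least $2p'_j$, so it contains an interval of length $p'_j$ that starts at a multiple of $p'_j$. Run $j$ there. □

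We use the following two known results.

**Theorem 1 ([9])** *For some $\eta_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta_0$ fraction of the edges monochromatic.*

**Theorem 2 ([18])** *For every $\eta>0$ there is $\delta>0$ with the following property. If a two-prover one-round game with at most six answers per prover has value at most $1-\eta$, then its $r$-fold parallel repetition has value at most $2^{-\delta r}$, for all $r\ge 1$.*

## 3 The General Reduction

**Definition 1** *A test system consists of a set $\mathcal S$ of $M$ objects, functions $\alpha_1,\dots,\alpha_D$ on $\mathcal S$ called attributes, a nonempty family $\Pi$ of subsets of $[D]$ called patterns, and an integer $q$. For $\pi\in\Pi$, two objects are in the same $\pi$-class if they agree on $\alpha_a$ for all $a\in\pi$. Every class must have exactly $q$ objects.*

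*The system is colorable if some map $\gamma:\mathcal S\to\mathbb Z_q$ is a bijection on every class.*

For $\kappa>0$ and $x,y\ge0$, let

$$f(y):=\begin{cases}2y-y^2 & y\le 1,\\ 1 & y\ge 1,\end{cases}\qquad\qquad \varphi(x):=\frac{x}{1+\kappa x}.$$

Both functions are concave and nondecreasing. Moreover, $f(y)\le 2y$, $\varphi(x)\le x$, and $\varphi$ is subadditive.

**Definition 2** *A test system is $(\kappa,\varepsilon)$-unbalanced if, for every $\mu:\mathcal S\to\mathbb R_{\ge0}$,*

$$\mathbb E\, f\Big(\sum_{S\in Q}\mu(S)\Big)\le f\Big(\frac qM\sum_{S\in\mathcal S}\varphi(\mu(S))\Big)+\varepsilon, \tag{1}$$

*where $\pi\in\Pi$ is uniformly random and $Q$ is a uniformly random $\pi$-class.*

If $\varphi$ were the identity, (1) would be Jensen's inequality. The definition asks for more: objects of large weight must cause the class weights to fluctuate. In a colorable system they need not, since the indicator of one color gives every class weight exactly $1$.

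**Theorem 3** *Let $w$ be a sufficiently large integer and $k:=w^2$. From a test system with $D\le w^{1/4}$ one can construct, in polynomial time for fixed $w$, an instance of $6k$-Dim Scheduling. Its total length is $k$, it has $p_{\max}\le 1/M$, and at most $k$ of its jobs can run together. Moreover:*

*(i) if the system is colorable, then $\mathrm{opt}=1$;*

*(ii) if the system is $(\kappa,w^{-3})$-unbalanced, then in every schedule the jobs completed by time $T$ have total length at most $(8+4/\kappa)wT+w$.*

We describe the instance here and prove (i) and (ii) in Section 4. The numbers $1,\dots,k$ are called *levels*. They are split into $w$ *blocks* of $w$ consecutive levels. Let $b(s)$ be the number of levels in the blocks preceding that of $s$, so that $s-w\le b(s)<s$.

For $s<s'$, level $s$ will inspect a single attribute $a(s,s')$ on behalf of level $s'$. We choose these attributes as follows.

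**Lemma 2** *For large $w$, there are values $a(s,s')\in[D]$ with the following property. For every set $A$ of $w$ levels, all but at most $w$ of the levels $s'>\max A$ satisfy $\{a(s,s'):s\in A\}=[D]$.*

**Proof** Choose the values independently and uniformly. If the property fails, then some value is absent from $A\times B$, for some $A$ of size $w$ and some set $B$ of $\lceil w/D\rceil$ later levels. For a given value and given $A$ and $B$, this has probability at most $e^{-w^2/D^2}\le e^{-w^{3/2}}$. There are at most $Dk^{2w}=e^{O(w\log w)}$ choices. □

For fixed $w$, such values can be found by exhaustive search.

**Variables.** Each level $s$ owns a family $V_s$ of variables, and each variable is *born* at some level. The family $V_s$ consists of:

- a variable $x_{s,\eta}\in\mathcal S$ for each $r\in[b(s)]$ and $\eta\in\Pi^{r-1}$, born at $r$;
- a variable $z_{s,r}\in\mathbb Z_q$ for each $r$ with $b(s)<r\le s$, born at $b(s)+1$;
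- variables $\pi_s\in\Pi^{b(s)}$ and $y_s\in\mathbb Z_q$, born at $s$.

We view the variables $x_{s,\eta}$ as the nodes of a rooted tree, *the tree of $s$*, in which the children of $\eta$ are its extensions by one pattern.

An *$s$-assignment* gives values to all variables born at levels at most $s$. Let $N_s$ be the number of $s$-assignments divided by $q^s$, with $N_0=1$. Equivalently, $N_s$ counts the assignments to these variables other than $y_1,\dots,y_s$. In particular, $N_{s-1}$ divides $N_s$, and $N_1\ge M$.

**Jobs.** An $s$-assignment has $s$ *holes*, one for each $r\in[s]$, and all of them lie in $V_s$.

- For $r\le b(s)$, the $r$-th hole is $x_{s,\eta}$ with $\eta=(\pi_s(1),\dots,\pi_s(r-1))$. These holes form a path from the root of the tree of $s$.
- For $b(s)<r\le s$, the $r$-th hole is $z_{s,r}$.

Two $s$-assignments are equivalent if they agree outside the holes and, for each $r\le b(s)$, their $r$-th holes have values in the same $\pi_s(r)$-class. The *jobs of level $s$* are the equivalence classes. Each contains $q^s$ assignments, so there are $N_s$ of them. Each has length $1/N_s$, so every level has total length $1$.

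A job of level $s$ *fixes* every variable born at a level at most $s$, except for its holes. A job $J$ of level $s$ *meets* a job $J'$ of level $s'>s$ if some assignment in $J'$ restricts to an assignment in $J$.

**Words.** Fix an order on $\Pi$. Each job $J$ of level $s$ receives three words, in which only variables born at levels at most $s$ are listed.

1. The first word lists $V_1,\dots,V_k$ in this order. Within a family, the tree comes first, in post-order, followed by the remaining variables in a fixed order. The letter of a variable is its value, or $*$ if it is a hole of $J$.
2. The second word is defined in the same way, but the families are listed as $V_k,\dots,V_1$ and the order on $\Pi$ is reversed.
3. The third word lists the trees of $s'=s+1,\dots,k$. With $a:=a(s,s')$, the letter of $x_{s',\eta}$ is the attribute $\alpha_a$ of its value. The tree is traversed recursively: first the subtrees of the children whose last pattern does not contain $a$, then the node itself, then the subtrees of the remaining children.

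Let $J'$ have level $s'>s$. For $i\in[3]$, let $P_i(J',s)$ be the longest common prefix of the $i$-th words of all jobs of level $s$ that meet $J'$. A job $J$ of level $s$ is *compatible* with $J'$ if its $i$-th word begins with $P_i(J',s)$ for each $i$. Clearly, jobs that meet are compatible.

**Lemma 3** *Let $J$ and $J'$ be compatible jobs of levels $s<s'$.*

*(a) A variable fixed by both jobs has the same value in both.*

*(b) Let $x$ be the $r$-th hole of $J'$, with $r\le\min\{s,b(s')\}$, and suppose that $a:=a(s,s')$ belongs to the pattern $\pi_{s'}(r)$ of $J'$. Then $\alpha_a$ takes the same value on the object that $J$ assigns to $x$ and on the class that $J'$ assigns to $x$.*

**Proof** Call a position *determined* if all jobs of level $s$ that meet $J'$ have the same letter there. The job $J'$ fixes $\pi_s$, and hence the locations of the holes of all these jobs. So the position of every variable fixed by $J'$ is determined.

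For (a), it suffices to show that a listed variable fixed by $J'$ precedes all holes of $J'$ in the first or in the second word. For a variable outside $V_{s'}$, this follows from the order of the families. A listed variable of $V_{s'}$ that is fixed by $J'$ is a tree node off the path of holes. It lies in a subtree that branches off to the left or to the right of the path. In the first case it precedes the whole path in post-order, and in the second case it does so in the mirrored post-order. It also precedes the variables $z_{s',r}$.

For (b), call the $r$-th node of the path *good* if $a\in\pi_{s'}(r)$. Good nodes have determined positions in the third word. So the only positions that may be undetermined belong to path nodes that are not good. By the traversal rule, a good node precedes all path nodes below it, and a node that is not good follows all path nodes below it. Hence every good node precedes every path node that is not good, and so lies within $P_3(J',s)$. □

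**Resources.** Two opposite inequalities can enforce an equality, as in [20]. Here they enforce membership in an interval.

For each level $s$ and $i\in[3]$, rank the jobs of level $s$ from $1$ to $N_s$ in lexicographic order of their $i$-th words. For a job $J'$ of a later level, the jobs whose word begins with $P_i(J',s)$ form a nonempty interval of ranks $[l,h]$. With $K:=4k$, we create two resources, on which

- the job of level $s$ and rank $\rho$ has demands $1-kK^{\rho-N_s-1}$ and $1-kK^{-\rho}$;
- the job $J'$ has demands $K^{l-N_s-1}$ and $K^{-h}$;
- jobs of earlier levels have demand $0$.

This gives $6k$ resources. For fixed $w$ the number of variables is bounded by a constant. Hence $N_k$, and the number of bits in each demand, are polynomial in $M$.

**Lemma 4** *A set of jobs can run together if and only if it has at most one job of each level and its jobs are pairwise compatible.*

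**Proof** A job demands at least $3/4$ of each resource of its own level, so two jobs of one level cannot run together. If $\rho<l$ or $\rho>h$, then $J'$ alone exceeds what the job of rank $\rho$ leaves of one of the two resources. If $l\le\rho\le h$, then $J'$ uses at most a $1/k$ fraction of what is left of each. Finally, if no job of level $s$ is present, every demand on its resources is at most $1/K$. □

## 4 Analysis of the Reduction

**Proof of Theorem 3(i)** Let $\gamma$ be a coloring. Call an $s$-assignment *valid* if, for every $r\le s$,

$$y_r=\sum_{s'} z_{s',r}+\sum_{s'}\sum_{\eta\in\Pi^{r-1}}\gamma(x_{s',\eta})\pmod q, \tag{2}$$

where the sums range over the variables that exist. All variables in (2) are born at levels at most $r$. Hence every valid $(s-1)$-assignment has exactly $N_s/N_{s-1}$ valid extensions. We can therefore associate with the valid $s$-assignments intervals of length $1/N_s$ that partition $[0,1)$, in such a way that extensions receive subintervals.

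For a job of level $s$, the $r$-th equation (2) involves the $r$-th hole and no other. As this hole runs through its $q$ permitted values, its contribution runs through $\mathbb Z_q$. So each job contains exactly one valid assignment, and we run the job in the interval of that assignment.

At any time there is one running job per level, and these jobs meet pairwise. By Lemma 4 the schedule is feasible. It is optimal because the jobs of one level must run one after another. □

For the rest of this section the system is $(\kappa,w^{-3})$-unbalanced. We fix an aligned schedule and delete the jobs not completed by time $T$.

For $\tau\in[0,T)$, define an assignment $\omega(\tau)$ to all variables. A variable fixed by some job running at $\tau$ gets the value that this job gives it, which is well defined by Lemmas 3(a) and 4. Every other variable gets a default value.

Level $r$ is *tight* at $\tau$ if a job of level $r$ is running and so is a job of an earlier level of the same block. Let $n_r(\tau)$ be the number of tight levels up to $r$.

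**Lemma 5** *Suppose level $r$ is tight at $\tau$, and let $I$ be the interval of its running job. Then $r$ is tight throughout $I$. The functions $n_r$ and $n_{r-1}$, and the values under $\omega$ of all variables born at levels at most $r$, are constant on $I$.*

**Proof** By alignment and divisibility of the lengths, the set of running jobs of level at most $r$ is constant on $I$. The job of level $r$ fixes all the variables in question except for its holes. These belong to $V_r$ and are born at levels at most $b(r)+1$. So they are fixed by the earlier job of the same block. □

We call such an interval $I$ a *tight interval* of level $r$. Its length is $1/N_r$. Define

$$u(i):=\frac1{1+\kappa\max\{w-i,0\}},\qquad\text{so that}\qquad \varphi(u(i+1))\le u(i)\quad\text{for all } i\ge0. \tag{3}$$

Let $J$ be any job of the instance, deleted or not, let $s$ be its level, and let $0\le r\le b(s)$. Let $A_r(J)$ be the set of times $\tau\in[0,T)$ at which $\omega(\tau)$ matches $J$ on all variables born at levels at most $r$. Here "matches" means that the values are equal on the variables fixed by $J$, and that each hole has a value in the class given by $J$. Put

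$$Y_r(J):=N_r\int_{A_r(J)}u(n_r(\tau))\,d\tau .$$

We say that $J$ is *exposed* if $Y_r(J)\ge1$ for some $r\le b(s)$. The next two lemmas show that few jobs are exposed, and that few other jobs can run together.

**Lemma 6** *In each level, the fraction of exposed jobs is at most $2T/(\kappa w)+1/w$.*

**Proof** Choose a uniformly random $s$-assignment, and let $J$ be the job containing it. Then $J$ is uniform among the jobs of level $s$. We reveal it in steps $r=1,\dots,b(s)$.

Before step $r$ we know $\pi_s(1),\dots,\pi_s(r-1)$, and hence which variable $x$ is the $r$-th hole. This is the only hole born at $r$. In step $r$ we first reveal the values $\xi$ of the other variables born at $r$. We then reveal $\pi_s(r)$ and the $\pi_s(r)$-class $Q$ of $x$.

Given the past, $\xi$ is uniform over $qN_r/(MN_{r-1})$ possibilities. Given the past and $\xi$, the pair $(\pi_s(r),Q)$ is distributed as in Definition 2. After step $r$, the value $Y_r=Y_r(J)$ is known.

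Condition on the first $r-1$ steps. Let $A(\xi,S)$ be the set of times in $A_{r-1}(J)$ at which $\omega$ gives the value $S$ to $x$ and the values $\xi$ to the other variables born at $r$. Define

$$\mu_\xi(S):=N_r\int_{A(\xi,S)}u(n_r(\tau))\,d\tau,\qquad \nu_\xi(S):=N_r\int_{A(\xi,S)}u(n_{r-1}(\tau))\,d\tau .$$

Then $Y_r=\sum_{S\in Q}\mu_\xi(S)$.

By Lemma 5, each tight interval of level $r$ is either contained in $A(\xi,S)$ or disjoint from it. In the first case it contributes $u(i+1)$ to $\mu_\xi(S)$ and $u(i)$ to $\nu_\xi(S)$, for some $i$. Outside the tight intervals, $n_r=n_{r-1}$. By (3), subadditivity of $\varphi$ and $\varphi(x)\le x$, we get $\varphi(\mu_\xi(S))\le\nu_\xi(S)$. Hence (1) gives

$$\mathbb E\big[f(Y_r)\mid \xi\big]\le f\Big(\frac qM\sum_S\nu_\xi(S)\Big)+w^{-3}.$$

The sets $A(\xi,S)$ partition $A_{r-1}(J)$. So the average over $\xi$ of the argument on the right is

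$$\frac{MN_{r-1}}{qN_r}\cdot\frac qM\cdot N_r\int_{A_{r-1}(J)}u(n_{r-1}(\tau))\,d\tau=Y_{r-1}.$$

By concavity of $f$, the sequence $f(Y_r)-rw^{-3}$ is a supermartingale. Stop it at the first $r$ with $Y_r\ge1$, or at $b(s)$ if there is none. Since $f\ge0$, and $f(y)=1$ for $y\ge1$, the probability that $J$ is exposed is at most $f(Y_0)+kw^{-3}$. Finally, $f(Y_0)\le 2Tu(0)\le 2T/(\kappa w)$. □

**Lemma 7** *At any time, at most $4w$ of the running jobs are not exposed.*

**Proof** Fix a time $\tau$. In each block, all running levels but the first are tight. So if fewer than $w$ levels are tight, fewer than $2w$ jobs are running.

Otherwise, let $r$ be the $w$-th tight level and let $I\ni\tau$ be its tight interval. At most $2w$ running jobs have level at most $r$. We may assume that there are at least $w$ further running levels, and we let $A$ consist of the first $w$ of them.

Consider a running job $J$ of level $s>\max A$. Then $s>r+w$, so $b(s)\ge r$. By Lemma 2, all but at most $w$ such jobs satisfy $\{a(s',s):s'\in A\}=[D]$. We show that these jobs are exposed.

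By definition, $\omega(\tau)$ agrees with $J$ on the variables that $J$ fixes. Let $x$ be the $r'$-th hole of $J$, with $r'\le r$. Every running job with level in $A$ fixes $x$, necessarily to its value under $\omega(\tau)$. For each $a\in\pi_s(r')$, apply Lemma 3(b) to a level $s'\in A$ with $a(s',s)=a$. This shows that the value of $x$ has all the attributes that define the class given by $J$, so it lies in that class.

Thus $\tau\in A_r(J)$. By Lemma 5, $I\subseteq A_r(J)$ and $n_r=w$ on $I$. Therefore $Y_r(J)\ge N_r|I|\,u(w)=1$. □

**Proof of Theorem 3(ii)** Each level has total length $1$ and consists of jobs of equal length. By Lemma 6, the exposed jobs have total length at most $2wT/\kappa+w$. By Lemma 7, the other jobs completed by time $T$ have total length at most $4wT$. This settles aligned schedules. For a general schedule, apply Lemma 1 with $\lambda=1$, which replaces $T$ by $2T$. □

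## 5 Hard Test Systems

We combine a two-prover game with a hashing gadget, as is customary for Set Cover [8]. As in [9], the game comes from 3-coloring, so that permuting the colors of one solution produces every local answer equally often. It is essential here that $\kappa$ does not depend on $w$, although the number of attributes is small.

**Lemma 8** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large fixed $w$, it is NP-hard to distinguish colorable test systems from $(\kappa,w^{-3})$-unbalanced ones, among systems with $D\le w^{1/4}$.*

**Proof** Take a graph as in Theorem 1. A *dart* is an edge with an orientation. Number the darts leaving each vertex by $\mathbb Z_5$.

For a *type* $\theta=(o,i)\in\{0,1\}\times\mathbb Z_5$, define a permutation $\rho_\theta$ of the darts as follows. Reverse the dart if $o=1$, and then add $i$ to its number, keeping its tail.

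In the basic game, the verifier picks a dart $x$ and a type $\theta$ uniformly. It sends $x$ to the left prover and $e:=\rho_\theta(x)$ to the right prover. Each prover answers with two distinct colors for the ends of its dart. The verifier accepts if both give the same color to the tail of $e$.

Suppose the graph is a no-instance, and fix the provers' strategies. Color each vertex as the right prover colors it on an independent random dart leaving it. If an edge is monochromatic, this coloring disagrees with the left prover at one of its ends. So the probability that the edge is monochromatic is at most twice the rejection probability on either of its darts. Hence the value of the game is at most $1-\eta_0/2$.

Let $\delta$ be given by Theorem 2 for $\eta=\eta_0/2$, and set

$$g:=\lceil144/\delta\rceil,\qquad t:=\lceil(\log_2w)/48\rceil,\qquad B:=2^{g+1},\qquad \kappa:=B^{-2}.$$

We repeat the game $gt$ times, in $g$ groups of $t$ rounds. For a no-instance, the repeated game has value at most $w^{-3}$.

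An object consists of a vector $\sigma\in\mathbb F_2^g$, a question of the repeated game, and one of the $6^{gt}$ answers to it. It is a *left* object if $\sigma$ has even weight, and a *right* object otherwise.

Encode the three colors as elements of $\mathbb F_2^2$. There is one attribute for each group $i\in[g]$, each vector $\theta_i$ of $t$ types and each $h_i\in\mathbb F_2^{2t}$. Its value on an object is

$$\big(e_i,\ \langle h_i,y_i\rangle+\sigma_i\big).$$

For a right object, $e_i$ is its question in group $i$. For a left object, $e_i$ is the image of that question under $\rho_{\theta_i}$, applied round by round. In both cases, $y_i\in\mathbb F_2^{2t}$ lists the colors that the object gives to the tails of $e_i$. We have $D=g\,40^t\le 64g\,w^{1/8}\le w^{1/4}$ for large $w$.

A pattern $(\theta,h)$ selects one attribute from each group. Its classes are indexed by a right question $e$ and a vector $\beta\in\mathbb F_2^g$. Within a class, each of the $3^{gt}$ color vectors $y$ determines $\sigma$, and hence the side and the question. It leaves $2^{gt}$ possible answers. So every class has $q:=6^{gt}$ objects.

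Suppose the graph has a proper coloring $\chi$. In each round, the answer of an object is obtained from $\chi$ by a unique permutation of the colors. Let $\gamma$ map the object to the tuple of these $gt$ permutations, and identify the $q$ possible tuples with $\mathbb Z_q$. Within a class, this tuple determines $y$, hence $\sigma$ and the question, and hence the answer. So the system is colorable.

Now suppose the graph is a no-instance, and let $\mu\ge0$. Fix $(\theta,e)$. Let $O$ consist of the left objects with question $\rho_\theta^{-1}(e)$ and the right objects with question $e$. For every $h$, the $2^g$ classes $(e,\beta)$ partition $O$. Let $X$ be the $\mu$-weight of this class for uniform $h$ and $\beta$, and put

$$z:=2^{-g}\sum_{S\in O}\varphi(\mu(S)).$$

Let each prover answer according to one of its objects with the given question, chosen with probability proportional to $\mu$ (arbitrarily, if all these weights vanish). Let $p(\theta,e)$ be the resulting acceptance probability. We claim that

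$$\mathbb E f(X)\le f(z)+p(\theta,e). \tag{4}$$

This is trivial if $z\ge1$, so assume $z<1$. Then $\varphi(\mu(S))<2^g$ on $O$, which implies $\mu(S)\le2\varphi(\mu(S))$. Hence $O$ has weight at most $B$, and $0\le X\le B$. In this range,

$$f(X)\le f(z)+2(1-z)\Big((X-z)-\frac{(X-z)^2}{2B}\Big). \tag{5}$$

For $X\le1$, this follows from $f(X)=f(z)+2(1-z)(X-z)-(X-z)^2$. For $X>1$, the last term of (5) is at least $(1-z)(X-z)\ge(1-z)^2=1-f(z)$.

Let $L(y)$ and $R(y)$ be the weights of the left and right objects in $O$ with color vector $y$. Put

$$Z:=\sum_y\big(L(y)^2+R(y)^2\big),\qquad P:=\sum_yL(y)R(y).$$

Since $x-\varphi(x)\le\kappa x^2$, we have $\mathbb E X-z\le2^{-g}\kappa Z$.

Next, for every $h$,

$$\mathbb E_\beta\big[(-1)^{\beta_1+\dots+\beta_g}(X-z)\big]=2^{-g}\sum_y(-1)^{\langle h,y\rangle}\big(L(y)-R(y)\big).$$

By the Cauchy–Schwarz inequality and Parseval's identity, $\mathbb E(X-z)^2\ge4^{-g}(Z-2P)$.

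Substitute these two bounds into (5). The terms in $Z$ cancel by the choice of $\kappa$, leaving $\mathbb Ef(X)\le f(z)+2\cdot4^{-g}P/B$. The total weights of the two sides of $O$ have product at most $(B/2)^2=4^g$. Therefore $P\le4^gp(\theta,e)$, which proves (4).

Finally, average (4) over $(\theta,e)$. The mean of $z$ is $(q/M)\sum_S\varphi(\mu(S))$, and the mean of $p(\theta,e)$ is at most $w^{-3}$. Concavity of $f$ gives (1). □

## 6 Hardness of $d$-Dim Scheduling

Theorem 3 and Lemma 8 together yield our main result.

**Theorem 4** *There are absolute constants $c>0$ and $d_0$ such that the following holds unless P = NP. For all fixed $d$ and $m\le\infty$ with $\min\{d,m\}\ge d_0$, and every constant $C$, no polynomial-time algorithm for $d$-Dim Scheduling on $m$ machines always returns a schedule of makespan at most*

$$c\sqrt{\min\{d,m\}}\cdot\mathrm{opt}+C\,p_{\max}.$$

**Proof** Let $w:=\lfloor\sqrt{\min\{d/6,m\}}\rfloor$, and add unused resources to the instance of Theorem 3. Since $w^2\le m$, the machines impose no restriction. A colorable system gives $\mathrm{opt}=1$, and an unbalanced one gives $\mathrm{opt}\ge(w-1)/(8+4/\kappa)$.

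Systems of bounded size can be handled directly, so we may assume $Cp_{\max}\le C/M\le1$. For suitable $c$ and $d_0$, the algorithm would then distinguish the two cases. □

The demands in this reduction are exponentially small, so that one resource can serve many levels. Without this device we obtain the following.

**Corollary 1** *For every sufficiently large fixed $d$, it is NP-hard to approximate $d$-Dim Scheduling within $\Omega(d^{1/4})$, even if all lengths and demands are ratios of integers bounded by a polynomial in $n$.*

**Proof** For each pair $s<s'$ and each $i\in[3]$, use two separate resources. The job of level $s$ and rank $\rho$ demands $1-\rho/(N_s+1)$ and $\rho/(N_s+1)$. A job of level $s'$ with interval $[l,h]$ demands $l/(N_s+1)$ and $1-h/(N_s+1)$. Add one resource per level, on which every job of that level has demand $1$.

Lemma 4 still holds, and the analysis uses the resources only through that lemma. There are at most $3k^2=3w^4$ resources. □

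## 7 A Matching Approximation Algorithm

In this section, $k:=\min\{2d,m\}$. As in R&A, we sample from a configuration LP. The sampling runs down the tree of dyadic time intervals, in the manner of Garg, Konjevod and Ravi [11]. Before sampling, we discard most jobs of each configuration at random.

Fix a deadline $\Delta$ that is a power of two, and consider only the jobs of length at most $\Delta$. Round their lengths up to powers of two, and rescale time so that $4\Delta=1$.

Jobs shorter than $1/n$ are *tiny*; they can be run one after another in time $1$. Every other job has length $p_j=2^{-\ell_j}$ with $2\le\ell_j\le\log_2n$, and we call $\ell_j$ its *depth*.

If $m\le2d$, all non-tiny jobs are called *large*. Otherwise, a non-tiny job is large if one of its demands exceeds $1/3$, and *small* if not. In this case we also model the machines as resource $d+1$, with demands $1/m\le1/3$. Either way, at most $k$ large jobs can run together.

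A *configuration* is a set $C$ of large jobs that can run together, possibly empty. We write $C_{\le\ell}$ for its jobs of depth at most $\ell$. The program $\mathrm{LP}(\Delta)$ has variables $x_j\in[0,1]$ and $y_C\ge0$, and the constraints

$$\sum_Cy_C=1,\qquad \sum_{C\ni j}y_C=x_jp_j\quad(j\text{ large}),\qquad \sum_{j\text{ small}}x_jp_jv_{j,i}\le1\quad(\text{each resource } i),$$

$$\sum_{C\ni j,\ C_{\le\ell}=A}y_C\ \le\ 2^\ell p_j\sum_{C_{\le\ell}=A}y_C\qquad(j\text{ large},\ 0\le\ell<\ell_j,\ A\text{ a configuration}). \tag{6}$$

Jobs longer than $\Delta$ have $x_j=0$. The program has size $n^{O(k)}$.

For any schedule, the indicator vector of the jobs completed by the deadline extends to a feasible solution. Indeed, Lemma 1 gives an aligned schedule of these jobs in $[0,1)$. Let $y_C$ be the time during which the running large jobs are exactly $C$. The set of times with $C_{\le\ell}=A$ is a union of dyadic intervals of length $2^{-\ell}$. Job $j$ occupies at most a $2^\ell p_j$ fraction of each, which gives (6).

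We fix a feasible solution, and call job $j$ *selected* if $x_j\ge1/2$.

**Lemma 9** *The selected large jobs can be scheduled with makespan $O(\sqrt k)$ in deterministic polynomial time, for fixed $k$.*

**Proof** We work in rounds. Let $U$ be the set of selected large jobs not yet scheduled, and let $V$ be their total length. Initially $V\le2k$. Once $V\le2$, we run the remaining jobs one after another. So assume $V>2$.

Let $C$ be a random configuration with law $y$. Put $W:=\mathbb E|C\cap U|\ge V/2$ and $t:=\lceil\sqrt W\rceil$, so that $t^2/4\le W\le t^2$. Sort $C\cap U$ by depth, breaking ties by index, and cut it into consecutive pieces $P_1,P_2,\dots$ of $t^2$ jobs, the last possibly smaller.

We have $\sum_i\mathbb E|P_i|=W$ and $\sum_i\Pr[P_i\neq\emptyset]\le2$. So some index $i$ satisfies $\mathbb E|P_i|\ge(W/2)\Pr[P_i\ne\emptyset]>0$. Let $R$ keep each job of this $P_i$ independently with probability $1/t$. Then

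$$\mathbb E|R|\ge\frac t8\Pr[R\neq\emptyset],\qquad \mathbb E|R|^2\le(1+t)\,\mathbb E|R|. \tag{7}$$

For $j\in U$ and $\ell\le\ell_j$, let $h_\ell:=\Pr[j\in R\mid R_{\le\ell}]/(2^\ell p_j)$. The set $R_{\le\ell}$ depends only on $C_{\le\ell}$ and on the coin flips of jobs of depth at most $\ell$. So (6) gives $h_\ell\le1/t$ for $\ell<\ell_j$.

We now label the dyadic intervals of length at least $1/n$. The interval $[0,1)$ gets the empty set. Given that an interval of length $2^{-(\ell-1)}$ has label $A$, its two halves get independent labels from the law of $R_{\le\ell}$ conditioned on $R_{\le\ell-1}=A$.

Let $X_j$ be the number of intervals of length $p_j$ whose label contains $j$. If $X_j>0$, we run $j$ in one of them. This is feasible, since every label is a configuration. Let $\Theta$ be the total length of the shortest intervals that have a nonempty label. Deleting the others leaves a schedule of makespan at most $\Theta$, and $\mathbb E\Theta=\Pr[R\ne\emptyset]$.

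Summing $h_\ell$ over the intervals of length $2^{-\ell}$ gives a martingale in $\ell$ that ends at $X_j$. Hence $\mathbb EX_j=\Pr[j\in R]/p_j\le1$ and

$$\mathrm{Var}\,X_j=\sum_{\ell=1}^{\ell_j}2^\ell\,\mathbb E\,\mathrm{Var}(h_\ell\mid R_{\le\ell-1}).$$

The last term is at most $\mathbb EX_j$. For the other terms, let $I_\ell$ indicate that $R$ has a job of depth $\ell$, and put $\beta_\ell:=\mathbb E[I_\ell\mid R_{\le\ell-1}]$. Conditionally on $R_{\le\ell-1}$, we claim that

$$\mathrm{Var}\,h_\ell\le\frac1t\,\mathbb E\big[h_\ell(I_\ell+2\beta_\ell)\big].$$

If $\beta_\ell\ge1/2$, this follows from $h_\ell^2\le h_\ell/t$. Otherwise, let $h^0$ be the value of $h_\ell$ when $I_\ell=0$. Then $h^0\le\min\{1/t,\,2\mathbb Eh_\ell\}$, and the claim follows from

$$\mathrm{Var}\,h_\ell\le\mathbb E(h_\ell-h^0)^2\le\mathbb E[h_\ell^2I_\ell]+\beta_\ell(h^0)^2 .$$

Let $\Lambda:=\sum_\ell\beta_\ell$. Summing over $\ell$ and $j$, we obtain

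$$\sum_jp_j\,\mathbb EX_j^2\le2\,\mathbb E|R|+\frac1t\,\mathbb E\big[|R|^2+2|R|\Lambda\big]. \tag{8}$$

To bound $\mathbb E[\beta_\ell|R|]$, split $R$ at depth $\ell$. The jobs of smaller depth contribute $\mathbb E[I_\ell|R_{\le\ell-1}|]$. Given $R_{\le\ell-1}$, the expected number of the other jobs is at most $t$, so they contribute at most $t\,\mathbb EI_\ell$. Thus $\mathbb E[|R|\Lambda]\le\mathbb E|R|^2+t\,\mathbb E|R|$. By (7), the right-hand side of (8) is at most $10\,\mathbb E|R|$.

Now consider

$$\Psi:=\sum_jp_j\Big(\frac{X_j}5-\frac{X_j^2}{100}\Big)-\frac t{160}\,\Theta .$$

Since $\sum_jp_j\mathbb EX_j=\mathbb E|R|$, we have $\mathbb E\Psi\ge(\frac15-\frac1{10}-\frac1{20})\mathbb E|R|>0$. The law of $R$ has support of size $n^{O(k)}$, and the tree has at most $2n$ nodes. So the conditional expectations of $\Psi$ can be computed recursively, and fixing the labels from the top down yields an outcome with $\Psi>0$.

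The expression $X/5-X^2/100$ vanishes at $0$ and never exceeds $1$. So the round schedules at least one job, and it reduces $V$ to some $V'$ with

$$\Theta\le\frac{160(V-V')}t\le500\big(\sqrt V-\sqrt{V'}\big).$$

There are at most $n$ rounds, and their makespans sum to at most $500\sqrt{2k}$. □

Small jobs are handled by a standard exponential potential; compare [1, 2, 3].

**Lemma 10** *The selected small jobs can be scheduled with makespan $O(\sqrt d)$ in deterministic polynomial time.*

**Proof** These jobs satisfy $\sum_jp_jv_{j,i}\le2$ for each of the $d':=d+1$ resources. Let $\beta:=\lceil\sqrt{2d'+1}\rceil$ and $N:=48\beta$. We insert the jobs into $[0,N)$ in order of nonincreasing length, in aligned positions. The current loads $\lambda_i(\tau)$ are then constant on each candidate interval.

Let $\Phi_i:=\int_0^N\beta^{3\lambda_i(\tau)}d\tau$. We maintain $\sum_i\Phi_i\le2d'N$. Under this invariant, the times at which some load exceeds $2/3$ have measure at most $d'N/(\beta^2-1)\le N/2$. So the next job $j$ fits in at least half of its candidate intervals, namely those where all loads are at most $2/3$.

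Among these, choose one that minimizes the increase of $\sum_i\Phi_i$ up to a factor of $2$; this precision suffices and is achievable in polynomial time. Since $\beta^{3v}-1\le3\beta v$ for $v\le1/3$, the increase is at most $(12\beta p_j/N)\sum_iv_{j,i}\Phi_i$.

Each $\Phi_i$ only grows. So the total increase so far is at most $(24\beta/N)\sum_i\Phi_i=\frac12\sum_i\Phi_i$. The initial value was $d'N$, so the invariant is preserved. □

Small jobs exist only when $k=2d$. In the original time units, all selected jobs can therefore be scheduled with makespan $O(\sqrt k)\,\Delta$. Take the smallest power of two $\Delta\ge p_{\max}$ for which $\mathrm{LP}(\Delta)$ has a solution with all $x_j=1$. Then $\Delta<2\,\mathrm{opt}$, and we obtain:

**Theorem 5** *$d$-Dim Scheduling on $m$ machines has a deterministic $O(\sqrt{\min\{d,m\}})$-approximation algorithm. Its running time is $n^{O(\min\{d,m\})}$ times a polynomial in the input length.*

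Table 1 summarizes the bounds.

| Processing times | Guarantee | Lower bound, unless P = NP |
|---|---|---|
| equal (asymptotic) | $\ln d+O(1)$ [6, 4, 16] | $\Omega(\log d)$ [19] |
| arbitrary, earlier work | $d+1$ [10] | $\Omega(\log d)$ [19] |
| arbitrary, this paper | $O(\sqrt d)$ | $\Omega(\sqrt d)$ |

Table 1: Approximability of the makespan for large fixed $d$ and unlimited machines.

## 8 Total Weighted Completion Time

Suppose now that jobs have positive weights, and that we minimize the weighted sum of their completion times.

**Theorem 6** *For fixed $d$ and $m$, the total weighted completion time can be approximated within $O(\sqrt{\min\{d,m\}})$ in deterministic polynomial time. If $\min\{d,m\}$ is sufficiently large, it is NP-hard to approximate within $\Omega(\sqrt{\min\{d,m\}})$.*

**Proof** For the lower bound, choose $w$ as in Theorem 4 and let each weight equal the length of the job. A colorable system gives cost at most $w^2$. For an unbalanced system, Theorem 3(ii) shows that at least half of the total weight $w^2$ completes after time $w/(32+16/\kappa)$. The cost is then $\Omega(w^3)$.

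For the upper bound we use doubling, as in [12]. Let $\Delta$ run through the powers of two, from the first that is at least $\min_jp_j$ to the first that is at least $\sum_jp_j$. For each $\Delta$, minimize the weighted sum of the values $1-x_j$ over $\mathrm{LP}(\Delta)$. Append a schedule of the selected jobs that have not yet been scheduled. By Section 7, this round ends by time $O(\sqrt k)\Delta$, with $k=\min\{2d,m\}$. The last round selects all jobs.

Let $F(\tau)$ be the weight that an optimal schedule completes after time $\tau$. The jobs not selected in round $\Delta$ weigh at most $2F(\Delta)$. So the jobs scheduled in round $\Delta$ weigh at most $2F(\Delta/2)$, and this also holds in the first round. The total cost is at most

$$O(\sqrt k)\sum_\Delta\Delta\,F(\Delta/2)\le O(\sqrt k)\int_0^\infty F(\tau)\,d\tau,$$

and the integral equals the optimal cost. □

## 9 Final Remarks

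Theorem 4 marks a limit of Round and Approx. Once items have durations, no polynomial-time combination of a relaxation and a subset-oblivious algorithm can give a logarithmic guarantee, or even one that is $o(\sqrt d)$, unless P = NP. Sampling configurations nevertheless attains the best possible order, provided the LP also controls conditional probabilities as in (6).

Our constant $c$ is small and $d_0$ is large, so the lower bound gives no information for two or three resources. For polynomially bounded numbers, we leave a gap between $d^{1/4}$ and $d^{1/2}$. The lower bound in Theorem 6 relies on the weights, and we do not know the threshold for the unweighted sum of completion times.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44:486–504, 1997.

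[2] Y. Azar, I.R. Cohen, S. Kamara and B. Shepherd. Tight bounds for online vector bin packing. *Proceedings of STOC*, 2013.

[3] Y. Azar, R. Das and H. Sun. Multidimensional resource scheduling with small demands. arXiv:2609.39349, 2026.

[4] N. Bansal, A. Caprara and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM Journal on Computing*, 39:1256–1278, 2009.

[5] A.K. Chandra, M.L. Furst and R.J. Lipton. Multi-party protocols. *Proceedings of STOC*, 1983.

[6] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33:837–851, 2004.

[7] R. Das and H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086, 2025.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[9] U. Feige, M.M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32:172–195, 2002.

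[10] M.R. Garey and R.L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing*, 4:187–200, 1975.

[11] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37:66–84, 2000.

[12] L.A. Hall, A.S. Schulz, D.B. Shmoys and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22:513–544, 1997.

[13] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36:1494–1511, 2007.

[14] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *Proceedings of STOC*, 2003.

[15] K. Jansen and M. Rau. Closing the gap for single resource constraint scheduling. arXiv:2107.01613, 2021.

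[16] A. Kulik, M. Mnich and H. Shachnai. Improved approximations for vector bin packing via iterative randomized rounding. *Proceedings of FOCS*, 2023.

[17] M. Niemeier and A. Wiese. Scheduling with an orthogonal resource constraint. *Algorithmica*, 71:837–858, 2015.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[19] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *Proceedings of FOCS*, 245–256, 2021.

[20] G.J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters*, 64:293–297, 1997.
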